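# Minimax estimation of the invariant density of a stationary process from noisy observations: an infinite cascade of rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating the invariant density of a $d$-dimensional stationary process, sampled with step $\Delta$ up to time $T$ in Gaussian noise of variance $\tau^2$. The process need not be Markov or a semimartingale. Its paths have Hölder regularity $H>0$, and its density has anisotropic regularity with smallest index $\alpha>1$. The noise sets a spatial resolution $\varepsilon=(\tau^2\Delta)^{H/(2H+1)}$ and an explicit critical horizon. Beyond this horizon the rate is $(\varepsilon/\sqrt{\log T})^{\alpha}$. Before it, the rate runs through infinitely many distinct power laws, whose transition points accumulate at the critical horizon. Upper and lower bounds match up to constants in each phase, and up to logarithms at the accumulation point. The estimator is a multiscale Hermite expansion that reproduces the kernel estimator of the hidden path. For diffusions observed over a long horizon it improves on the pre-averaging rate, without using the volatility or any smoothness of the drift.

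## 1. Introduction

### 1.1. Setting

Let $(X_t)_{t\in\mathbb R}$ be a stationary process in $\mathbb R^d$. We call the density $\mu$ of $X_0$ its invariant density. We wish to estimate $\mu(x)$ from
$$Y_i=X_{i\Delta}+\tau\xi_i,\qquad i=1,\dots,n, \tag{1}$$
where the $\xi_i$ are independent standard Gaussian vectors, independent of $X$. The step $\Delta$ and the noise level $\tau$ are known and may depend on $n$. The horizon is $T=n\Delta$.

For independent signal values and fixed $\tau$, an $\alpha$-Hölder density can only be estimated at rate $(\log n)^{-\alpha/2}$ [Fan91]. Maillet and Szymanski [MS24] obtained polynomial rates when $\Delta\to0$ and $dX_t=b(X_t)\,dt+dW_t$. They average the data over blocks and remove the resulting bias by expanding the law of a block average. In their large noise regime, the noise contributes at most
$$(\tau^2\Delta)^{\frac{\alpha\beta}{2(\alpha+\beta)}} \tag{2}$$
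to the root mean squared error. Here $\alpha$ is the smallest regularity index of $\mu$, and $b\in C^{\beta-1}$ with $2\le\beta\le\alpha$. No lower bound is given there.

That analysis uses the stochastic differential equation throughout, although averaging reduces the noise for any continuous signal. We ask what can be achieved from the regularity of the paths alone, and we find the minimax rate.

### 1.2. Motivation and related work

Many signals recorded with noise are not Markov diffusions with known volatility. Examples are processes with stochastic volatility, fractional models, and single coordinates of a larger system.

Without noise, kernel estimators need little structure. Integrable correlations give the rate of $T$ independent observations, and the condition of Castellana and Leadbetter [CL86] gives the rate $T^{-1/2}$. Sharp rates for diffusions are in [DR07, AG21, AG22].

With noise, deconvolution kernels [SC90] extend to dependent sequences [Mas91], but they treat each observation separately. Pre-averaging [JLMPV09] uses the continuity of the path, at the price of replacing $\mu$ by the law of a block average. In the absence of a model, this law need not have an expansion in the block length. The correction must then be learned from fluctuations inside the blocks, which lie below the noise level.

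Our tools come from the estimation of nonlinear functionals.

- Unbiased estimation of Taylor terms in Gaussian noise goes back to [INK86].
- Hermite estimators and moment-matching priors are used for nonsmooth functionals in [LNS99, CL11, HJM20].
- Truncated multiscale expansions appear in [KP96, RLTV08].
- The exponent $\theta_m=H/(2H+1-1/m)$ below is the one found by Lepski, Nemirovski and Spokoiny [LNS99] for the $L^m$ norm of a regression function, with $m$ even.

In [LNS99], $m$ is fixed by the choice of the functional. Here the target is the single number $\mu(x)$, all orders $m$ compete, and the dominant order is unbounded.

### 1.3. Contributions

Let $d_*=\sum_j\alpha/\alpha_j$, which equals $d$ for isotropic smoothness, and put
$$\varepsilon=(\tau^2\Delta)^{\frac H{2H+1}},\qquad A=2\alpha+d_*+\frac{\alpha-1}{H}.$$
Write $T=\varepsilon^{-z}$. We consider the large noise regime, in which $\tau$ is polynomially larger than the displacement $\Delta^H$ between two observations.

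- **Minimax rates.** Theorem 2 gives the minimax risk up to constants for every $z\neq A$, every $H>0$ and every dimension. For $z>A$ it is $(\varepsilon/\sqrt{\log T})^\alpha$.

- **An infinite cascade.** There are explicit points $z_m\uparrow A$ such that, for every large $m$ and $z\in[z_{m-1},z_m]$, the minimax risk has order
$$\Big(\frac{(\tau^2\Delta)^m}{T}\Big)^{\frac{\alpha\theta_m}{\alpha+m+d_*\theta_m}}.$$
In the $m$-th phase, the obstacle is the $m$-th moment of the unresolved fluctuations of the path. The cascade persists under the Castellana–Leadbetter condition.

- **An estimator that does not use the dynamics.** Theorem 1 bounds the distance between our estimator and the kernel estimator computed from the hidden values $X_{i\Delta}$. It requires no mixing assumption.

- **Faster rates for diffusions.** For $H=1/2$ and $z>A$, the error is at most of order $(\tau^2\Delta)^{\alpha/4}(\log T)^{-\alpha/2}$. This improves on (2) by a power of $\tau^2\Delta$ when $\beta<\alpha$, and by a logarithmic factor when $\beta=\alpha$ (Corollary 2).

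### 1.4. Organization of the paper

Section 2 states the assumptions. Section 3 decomposes the signal and the noise across time scales. Section 4 constructs the estimator, and Section 5 gives the minimax rates. Section 6 contains an example and comments. The proofs are in the appendices.

## 2. Statistical and probabilistic framework

### 2.1. Notation

Fix $H>0$, $L\ge1$ and $1<\alpha_1\le\dots\le\alpha_d$. Put $k=\lceil H\rceil-1$, $\alpha=\alpha_1$ and $d_*=\sum_j\alpha/\alpha_j\le d$. Constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,\boldsymbol\alpha,H,L$ unless stated otherwise.

For $r\in(0,1]$ let $\mathbf r=(r^{\alpha/\alpha_j})_{j\le d}$. Its entries lie in $[r,1]$ and their product is $r^{d_*}$. The quotient $y/\mathbf r$ is taken coordinatewise. The weight $\omega(y)=(1+|y|)^{-d-1}$ is integrable and satisfies
$$\omega(y+y')\le\omega(y)(1+|y'|)^{d+1}. \tag{3}$$

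### 2.2. The hidden process

The process $X$ is strictly stationary.

**Assumption 1 (paths).** The paths are of class $C^k$. For all $h\in(0,1]$, $s,t\in[-h,h]$, $q\ge1$ and every cube $Q$ of side $h^H$,
$$\mathbb E\big[|X^{(k)}_t-X^{(k)}_s|^q\,\mathbf 1_{X_0\in Q}\big]\le L|Q|\,\big(L\sqrt q\,|t-s|^{H-k}\big)^q .$$

This is a sub-Gaussian Hölder condition. It is localized in space because we study a pointwise risk.

**Assumption 2 (density).** For each $j$, the derivatives $\partial_j^i\mu$, $0\le i<\alpha_j$, are bounded by $L$. The last of them is Hölder in the $j$-th variable, with exponent $\alpha_j+1-\lceil\alpha_j\rceil$ and constant $L$.

In the next two assumptions, $\Lambda$ is some nonincreasing function with $\int_0^\infty\Lambda\le L$.

**Assumption 3 (correlations).** For all $t>0$ and bounded $g$, $|\operatorname{Cov}(g(X_0),g(X_t))|\le\Lambda(t)\,\mathbb E g(X_0)^2$.

**Assumption 3′ (Castellana–Leadbetter).** For all $t>0$, the pair $(X_0,X_t)$ has a density $p_t$ with $\|p_t-\mu\otimes\mu\|_\infty\le\Lambda(t)$.

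**Definition 1 (model classes).** The class $\Sigma$ consists of the laws satisfying Assumptions 1, 2 and 3. The class $\Sigma_{\rm CL}$, considered only when $dH<1$, consists of those satisfying Assumptions 1, 2 and 3′.

**Remark 1 (examples).** Suppose that $\mu$ is bounded. Assumption 1 holds, for some $L$, in the following cases.

(a) $X^{(k)}$ is $(H-k)$-Hölder with a deterministic constant.

(b) $X$ is Gaussian and $\|X^{(k)}_t-X^{(k)}_0\|_{L^2}\lesssim|t|^{H-k}$. See Appendix D.1.

(c) $H=1/2$ and $dX_t=b_t\,dt+a_t\,dW_t$, with $a$ and $b$ adapted and bounded. Indeed, if $y$ is the centre of $Q$, then (3) gives
$$\mathbf 1_{X_0\in Q}\lesssim\omega\big((X_{-h}-y)/\sqrt h\big)\,\big(1+|X_0-X_{-h}|/\sqrt h\big)^{d+1}.$$
Condition on the past at time $-h$ and apply the Burkholder–Davis–Gundy inequality, whose constant is $O(\sqrt q)$. With Gronwall's lemma, the same argument allows $|b_t|\lesssim1+|X_t|$ when $\mu(y)\lesssim e^{-c|y|^2}$.

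### 2.3. The statistical model

For $\mathcal C\in\{\Sigma,\Sigma_{\rm CL}\}$, the minimax risk in model (1) is
$$\mathcal R_n(\mathcal C)=\inf_{\widehat\mu}\ \sup_{\mathcal C}\ \mathbb E\,|\widehat\mu(x)-\mu(x)|.$$
It does not depend on $x$, since both classes are invariant under translations. The quadratic risk is treated in Remark 2. We write
$$\sigma^2=\tau^2\Delta,\qquad\theta=\frac H{2H+1},\qquad\theta_m=\frac H{2H+1-1/m},\qquad\varepsilon=\sigma^{2\theta}. \tag{4}$$
Note that $\theta<\theta_m\le1/2$. Over a time window of length $\varepsilon^{1/H}$, the averaged noise and the error of a polynomial approximation of the path both have size $\varepsilon$.

Throughout, $T\ge k+1$, $\sigma\le1$ and $\tau\ge\Delta^H$. The last condition is the regime in which averaging is useful. Since $\varepsilon=\tau^{2\theta}(\Delta^H)^{1-2\theta}$, we have
$$\Delta^H\le\varepsilon\le\tau\wedge1. \tag{5}$$

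## 3. Multiscale structure of the hidden process

Let $J$ be the largest nonnegative integer with $(k+1)2^J\Delta\le\varepsilon^{1/H}$, and let $J=0$ if there is none. Put $p=(k+1)2^J$. By (5), $p\Delta\asymp\varepsilon^{1/H}$ and $p\asymp\tau^2/\varepsilon^2$. We suppose that $p$ divides $n$. Discarding fewer than $p$ observations achieves this and only affects constants.

For $0\le l\le J$, split $\{1,\dots,n\}$ into consecutive *blocks of level $l$*, each of length $p2^{-l}$. Let $P_l$ be the orthogonal projection onto the sequences that are polynomial of degree at most $k$ on each such block. It acts coordinatewise on vector-valued sequences. For $H\le1$, $P_0$ is ordinary pre-averaging.

Put $D_l=P_l-P_{l-1}$ and $X(i)=X_{i\Delta}$. Since $P_J$ is the identity,
$$X(i)=P_0X(i)+\sum_{l=1}^JD_lX(i). \tag{6}$$
Let $s_{0,i}^2$ be the variance of a coordinate of $\tau P_0\xi(i)$, and let $s_{l,i}^2$ be that of a coordinate of $\tau D_l\xi(i)$.

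**Lemma 1 (noise).** The restrictions of $P_0\xi$ to the blocks of level $0$, and those of $D_l\xi$ to the blocks of level $l-1$ for $1\le l\le J$, are mutually independent. So are their $d$ coordinates. Moreover, $s_{l,i}^2\lesssim2^l\varepsilon^2$.

A *word* of length $m\ge0$ is a sequence $\mathbf l=(l_1,\dots,l_m)\in\{1,\dots,J\}^m$. We write $|\mathbf l|=\sum_al_a$.

**Lemma 2 (signal).** Let $r\in(0,1]$ and $\kappa=\varepsilon/r$. For $U\in\{X,Y\}$, $q\in\{1,2\}$, every $i$ and every word $\mathbf l$ of length $m$,
$$\mathbb E\Big[\omega\Big(\frac{P_0U(i)-x}{\mathbf r}\Big)\prod_{a=1}^m|D_{l_a}X(i)|^q\Big]\lesssim(1+\kappa)^d\,r^{d_*}\Big((C\varepsilon)^m\sqrt{m!}\;2^{-H|\mathbf l|}\Big)^q .$$

At level $l$, the signal therefore has size at most $\varepsilon2^{-Hl}$, while the noise can be as large as $\varepsilon2^{l/2}$. Individual fine details cannot be recovered, but time averages of their products can be estimated.

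## 4. Estimation of the invariant density

### 4.1. Construction of the estimator

Let $K$ be the $d$-fold product of a real even Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Put $K_r(y)=r^{-d_*}K(y/\mathbf r)$. Without noise we would use
$$\mu_r^\circ(x)=\frac1n\sum_{i=1}^nK_r(X(i)-x).$$

**Expansion.** For $\mathbf j\in\{1,\dots,d\}^m$ write $\partial_{\mathbf j}=\partial_{j_1}\cdots\partial_{j_m}$. For a word $\mathbf l$ of length $m$, define
$$F_{\mathbf l}=\frac1{m!\,n}\sum_{i=1}^n\sum_{\mathbf j}\partial_{\mathbf j}K_r\big(P_0X(i)-x\big)\prod_{a=1}^mD_{l_a}X^{j_a}(i). \tag{7}$$
Since $K_r$ is band-limited, its Taylor series converges absolutely everywhere. By (6),
$$\mu_r^\circ(x)=\sum_{\mathbf l}F_{\mathbf l}, \tag{8}$$
where the sum is over all words, including the empty one.

**Unbiased estimation of each term.** Let $\widetilde K_i$ have Fourier transform $\widehat{K_r}(u)\,e^{s_{0,i}^2|u|^2/2}$. Its convolution with $\mathcal N(0,s_{0,i}^2I)$ is $K_r$. Let $\mathrm{He}_q(y;s^2)=\mathbb E(y+\mathrm i\,s\zeta)^q$, with $\zeta\sim\mathcal N(0,1)$, be the Hermite polynomials. Define $\widehat F_{\mathbf l}$ by two substitutions in (7):

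- replace $\partial_{\mathbf j}K_r(P_0X(i)-x)$ by $\partial_{\mathbf j}\widetilde K_i(P_0Y(i)-x)$;
- if a pair $(l,j)$ occurs $q$ times among the $(l_a,j_a)$, replace $(D_lX^j(i))^q$ by $\mathrm{He}_q(D_lY^j(i);s_{l,i}^2)$.

By Lemma 1, $\mathbb E[\widehat F_{\mathbf l}\mid X]=F_{\mathbf l}$.

**Selection of the terms.** Put
$$\kappa=\varepsilon/r,\qquad N=Tr^{d_*}\varepsilon^{-1/H}.$$
One can think of $N$ as the number of blocks of level $0$ that fall in the kernel window. Let $\mathcal W$ consist of all words of length $0$ or $1$, and of the longer words satisfying
$$2^{(2H+1)|\mathbf l|-\max\mathbf l}\le N. \tag{9}$$
This set is finite. Our estimator is
$$\widehat\mu_r(x)=\sum_{\mathbf l\in\mathcal W}\widehat F_{\mathbf l}. \tag{10}$$
The empty word gives pre-averaging followed by deconvolution. The other words correct for the motion of the signal inside the blocks.

### 4.2. Properties of the estimator

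**Proposition 1.** Suppose that Assumption 1 holds and $\mu\le L$. There is a constant $C$ such that, with $\Gamma_m=C^{m+1}e^{C\kappa^2}\kappa^m/\sqrt{m!}$, every word of length $m\ge2$ satisfies
$$\mathbb E|F_{\mathbf l}|\le\Gamma_m2^{-H|\mathbf l|},\qquad\|\widehat F_{\mathbf l}-F_{\mathbf l}\|_{L^2}\le\Gamma_mN^{-1/2}\,2^{(|\mathbf l|-\max\mathbf l)/2}.$$
The sum of $\widehat F_{\mathbf l}-F_{\mathbf l}$ over the words of length at most one has $L^2$ norm at most $Ce^{C\kappa^2}N^{-1/2}$.

Rule (9) keeps a term exactly when the bound on its estimation error is at most the bound on its size. For $m\ge2$, put
$$\mathcal E_m(r)=\frac1{r^m}\min\Big\{\Big(\frac{\sigma^{2m}}{Tr^{d_*}}\Big)^{\theta_m},\ \Big(\frac{\tau^{2m}}{nr^{d_*}}\Big)^{1/2}\Big\}.$$

**Theorem 1 (recovery of the noise-free estimator).** Suppose that Assumption 1 holds and $\mu\le L$. Let $r\in(0,1]$.

(a) If $r\ge\varepsilon$, then for every integer $M\ge2$, with constants independent of $M$,
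$$\mathbb E|\widehat\mu_r(x)-\mu_r^\circ(x)|\lesssim N^{-1/2}+\sum_{2\le m<M}(C\sqrt m)^m\,\mathcal E_m(r)+\kappa^M .$$

(b) If $N\ge1$, then for every $\theta'\in(0,\theta)$,
$$\mathbb E|\widehat\mu_r(x)-\mu_r^\circ(x)|\le C_{\theta'}\,e^{C_{\theta'}\kappa^2}N^{-\theta'} .$$

The risk of $\mu_r^\circ$ is classical. Taylor's formula in each coordinate bounds its bias by $Cr^\alpha$. For its variance, use $\mathbb EK_r(X_0-x)^2\lesssim r^{-d_*}$, $\|K_r\|_1\lesssim1$ and $\sum_{i\ge1}\Lambda(i\Delta)\le L/\Delta$. This gives
$$\|\mu_r^\circ(x)-\mu(x)\|_{L^2}\lesssim r^\alpha+\begin{cases}(Tr^{d_*})^{-1/2}&\text{on }\Sigma\text{ and on }\Sigma_{\rm CL},\\ T^{-1/2}+(nr^{d_*})^{-1/2}&\text{on }\Sigma_{\rm CL}.\end{cases} \tag{11}$$

## 5. Minimax rates and hyper-parameter choice

### 5.1. The main theorem

The noise-free rates are
$$\psi_n(\Sigma)=T^{-\alpha/(2\alpha+d_*)},\qquad\psi_n(\Sigma_{\rm CL})=T^{-1/2}.$$
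For $m\ge2$ define $B_m=d_*+(\alpha+m)/\theta_m$ and
$$r_m=\Big(\frac{\sigma^{2m}}T\Big)^{1/B_m},\qquad\bar r_m=\Big(\frac{\tau^{2m}}n\Big)^{1/(2\alpha+2m+d_*)},\qquad r_*=\sup_{m\ge2}\,(r_m\wedge\bar r_m). \tag{12}$$
Then $\mathcal E_m(r)\le r^\alpha$ if and only if $r\ge r_m\wedge\bar r_m$. The critical exponent $A=2\alpha+d_*+(\alpha-1)/H$ satisfies
$$A=\frac\alpha\theta+d_*-\frac1H,\qquad B_m=A-\frac\alpha{mH}+\frac m\theta. \tag{13}$$

**Theorem 2 (minimax rates).** Let $\mathcal C\in\{\Sigma,\Sigma_{\rm CL}\}$, with $L\ge L_0(d,\boldsymbol\alpha,H)$, and let $\gamma\in(0,1)$. Suppose that $\tau\ge\varepsilon^{1-\gamma}$. If $\mathcal C=\Sigma_{\rm CL}$, suppose also that $\varepsilon\le T^{-\gamma}$. The following hold for $T\ge T_0$, where $T_0$ and the constants may also depend on $\gamma$.

(i) If $T\le\varepsilon^{-(A-\gamma)}$, the supremum in (12) is attained at a bounded index, and
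$$\mathcal R_n(\mathcal C)\asymp\psi_n(\mathcal C)\vee\max_{m\ge2}\,(r_m\wedge\bar r_m)^\alpha .$$

(ii) If $T\ge\varepsilon^{-(A+\gamma)}$, then
$$\mathcal R_n(\mathcal C)\asymp\Big(\frac\varepsilon{\sqrt{\log T}}\Big)^\alpha .$$

(iii) If $T\ge\varepsilon^{-A}$, then $(\varepsilon/\sqrt{\log T})^\alpha\lesssim\mathcal R_n(\mathcal C)\lesssim(\varepsilon\sqrt{\log T})^\alpha$.

In case (i), the estimator (10) attains the rate with $r=r_*\vee T^{-1/(2\alpha+d_*)}$ on $\Sigma$, and with $r=r_*$ on $\Sigma_{\rm CL}$. In case (ii), it does so with $r=C_\gamma\,\varepsilon/\sqrt{\log T}$.

To describe the phases in case (i), put
$$z_m=\frac{(2H+1)m(m+1)}{\alpha+(2H+1)m(m+1)}\Big(A-\frac\alpha H\Big(\frac1m+\frac1{m+1}\Big)\Big).$$

**Corollary 1 (infinite cascade).** The sequence $(z_m)_{m\ge2}$ increases strictly to $A$. Let $L\ge L_0$ and $\tau\ge\varepsilon^{1-\gamma}$. There is an integer $m_*$, depending also on $\gamma$, with the following property. For every $m\ge m_*$, if $T=\varepsilon^{-z}$ with $z\in[z_{m-1},z_m]$, then as $\varepsilon\to0$,
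$$\mathcal R_n(\mathcal C)\asymp\Big(\frac{(\tau^2\Delta)^m}{T}\Big)^{\alpha/B_m},$$
with constants depending on $m$ and $\gamma$. The exponents $\alpha/B_m$ are pairwise distinct.

**Remark 2 (quadratic risk).** Strengthen Assumption 3 by allowing $g$ to be a functional of the path on an interval of length one. On the resulting subclass of $\Sigma$, Theorem 2 also holds for the root mean squared error. This is proved in Appendix C.3.

**Corollary 2 (diffusions).** Let $X$ be a stationary Markov solution of $dX_t=b(X_t)\,dt+a(X_t)\,dW_t$ that satisfies Assumption 2 and the conditions of Remark 1(c). Suppose that its semigroup contracts centred functions exponentially in $L^2(\mu)$. If $T\ge T_0\vee(\tau^2\Delta)^{-(\alpha+(d_*-2)/4+\gamma)}$, then the estimator (10), with $H=1/2$ and $r=C_\gamma\,\varepsilon/\sqrt{\log T}$, satisfies
$$\mathbb E|\widehat\mu_r(x)-\mu(x)|^2\lesssim(\tau^2\Delta)^{\alpha/2}(\log T)^{-\alpha}.$$
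The coefficients $a$ and $b$ may be unknown and merely measurable.

### 5.2. Lower bounds

The lower bounds in Theorem 2 follow from two propositions, in which $L\ge L_0$.

**Proposition 2.** For each $m\ge1$ there is $c_m>0$ with the following property. Let
$$r\in(0,1],\qquad\ell\in[\Delta,1],\qquad0<\eta\le\ell^H\wedge\frac r2,\qquad0<\delta\le r^\alpha\wedge\Big(\frac\eta r\Big)^m .$$
If $\mathcal C=\Sigma_{\rm CL}$, suppose also that $\ell^H\le c_mr$. Then $\mathcal R_n(\mathcal C)\ge c_m\delta$ whenever
$$\frac{Tr^{d_*}}\ell\;\delta^2\Big(\frac r\eta\Big)^{2m}\Big(1\wedge\frac{\eta^2\ell}{\sigma^2}\Big)^m\le1. \tag{14}$$

**Proposition 3.** Suppose that $T\ge T_0\vee\varepsilon^{-A}$, and that $\varepsilon\le T^{-\gamma}$ if $\mathcal C=\Sigma_{\rm CL}$. Then $\mathcal R_n(\mathcal C)\gtrsim(\varepsilon/\sqrt{\log T})^\alpha$.

Proposition 2 explains the cascade. Add to the path brief excursions of duration $\ell$ and random height of order $\eta$. Let the $m$-th moment of the height vary with the current position on the spatial scale $r$, while the lower moments stay fixed. The density then changes by $(\eta/r)^m$, and each excursion reveals information of order $(\eta^2\ell/\sigma^2)^m$. A larger $m$ moves the density less but hides the change better. The best compromise tends to infinity as $r$ approaches $\varepsilon$.

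## 6. Concluding remarks

### A scalar example

Take $d=1$, $H=1/2$, $\alpha=2$, $\tau=1$ and $T=\Delta^{-y}$. Then $\varepsilon=\Delta^{1/4}$ and $A=7$. Theorem 2 gives the following rates on $\Sigma_{\rm CL}$.

| Range of $y$ | Dominant order | Minimax rate |
|---|---|---|
| $(0,\,36/41]$ | noise-free | $T^{-1/2}$ |
| $[36/41,\,14/13]$ | $m=3$ | $(\Delta^3/T)^{6/53}$ |
| $[14/13,\,26/21]$ | $m=4$ | $(\Delta^4/T)^{1/11}$ |
| $[26/21,\,83/62]$ | $m=5$ | $(\Delta^5/T)^{10/131}$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $(7/4,\,\infty)$ | resolution limit | $\Delta^{1/2}/\log T$ |

For diffusions with $\alpha=\beta=2$, the bound of [MS24] is $(\log T/T)^{1/2}+\Delta^{1/2}$. It is polynomially smaller than the rate in the table exactly when $36/41<y<7/4$. In this window, no estimator can match it from our assumptions alone. Outside the window, path regularity suffices to match or improve it, up to a logarithm at $y=7/4$.

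### White noise of fixed intensity

Case (ii) on $\Sigma$ allows $\tau^2\Delta=1$, with constants independent of $\Delta$. This is the sampled form of the filtering model $dY_t=X_t\,dt+dW_t$. The minimax rate is then $(\log T)^{-\alpha/2}$ for every $H>0$. Thus a rough signal, moving while it is measured, is as easy to deconvolve as $T$ independent static ones.

### Scope of the results

At the accumulation point $T=\varepsilon^{-A}$, our bounds differ by a factor $(\log T)^\alpha$. The lower bounds concern $\Sigma$ and $\Sigma_{\rm CL}$, and make no claim about the smaller class of Markov diffusions. The tuning of the estimator uses $H$, $\boldsymbol\alpha$ and $\tau$. We do not address adaptation.

## Appendix A. Proof of the results of Section 3

### A.1. Proof of Lemma 1

The ranges of the $P_l$ are nested. Hence $P_0,D_1,\dots,D_J$ are projections onto mutually orthogonal spaces. The matrix $P_0$ is block diagonal for the blocks of level $0$, and $D_l$ is block diagonal for those of level $l-1$. The independence statement follows because $\xi$ is standard Gaussian.

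For every polynomial $R$ of degree at most $k$ and every $j\ge k+1$,
$$\max_{1\le i\le j}R(i/j)^2\le\frac Cj\sum_{i=1}^jR(i/j)^2 .$$
Indeed, the quadratic forms on the right are positive definite on a fixed finite-dimensional space, and they converge to a multiple of $\int_0^1R^2$. The diagonal entries of $P_l$ are therefore at most $C2^l/p$. Since $P_l$ is positive semidefinite,
$$|(P_l)_{ii'}|\le C2^l/p\quad\text{for all }i,i'. \tag{15}$$
Thus $s_{l,i}^2\le\tau^2(P_l)_{ii}\lesssim2^l\varepsilon^2$. ∎

### A.2. Proof of Lemma 2

Let $\mathbf r'=(1+\kappa)\mathbf r$, whose entries are at least $\varepsilon$. Define the measure
$$d\mathbb M=(1+\kappa)^{-d}r^{-d_*}\,\omega\big((X(i)-x)/\mathbf r'\big)\,d\mathbb P .$$
Its mass is at most $C$, because $\mu\le L$. By (3), the function $\omega(\cdot/\mathbf r')$ varies by a bounded factor on each cube of side $\varepsilon$. Apply Assumption 1 with $h=\varepsilon^{1/H}$ and sum over a partition of $\mathbb R^d$ into such cubes. By stationarity,
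$$\|X_t^{(k)}-X^{(k)}_{i\Delta}\|_{L^u(\mathbb M)}\lesssim\sqrt u\,|t-i\Delta|^{H-k}\qquad(u\ge1,\ |t-i\Delta|\le\varepsilon^{1/H}).$$

The operator $P_l$ reproduces the Taylor polynomial of degree $k$ of $X$ at $i\Delta$. By (15), its rows have bounded $\ell^1$ norm. If $J\ge1$, all blocks have duration at most $\varepsilon^{1/H}$, so Taylor's formula and Minkowski's inequality give
$$\|X(i)-P_lX(i)\|_{L^u(\mathbb M)}\lesssim\sqrt u\,\varepsilon2^{-Hl}.$$
If $J=0$, the left side vanishes. The same bound follows for $D_lX(i)$. Since $\xi$ is independent of $X$, Lemma 1 also gives $\|P_0Y(i)-X(i)\|_{L^u(\mathbb M)}\lesssim\sqrt u\,\varepsilon$.

Now use $\omega(y/\mathbf r)\le\omega(y/\mathbf r')$ and (3). The expectation in the lemma is at most
$$(1+\kappa)^dr^{d_*}\int\Big(1+\frac{|P_0U(i)-X(i)|}\varepsilon\Big)^{d+1}\prod_a|D_{l_a}X(i)|^q\,d\mathbb M .$$
Apply Hölder's inequality, with exponent $2$ for the first factor and $2m$ for each of the others. The inequality $m^m\le e^mm!$ completes the proof. ∎

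## Appendix B. Proof of the results of Section 4

### B.1. Proof of Proposition 1

*Step 1: kernel bounds and the size of $F_{\mathbf l}$.* For $\mathbf j$ of length $m$,
$$|\partial_{\mathbf j}K_r(y)|+|\partial_{\mathbf j}\widetilde K_i(y)|\le C^{m+1}e^{C\kappa^2}r^{-m-d_*}\,\omega(y/\mathbf r). \tag{16}$$
To see this, rescale the Fourier integral by $\mathbf r$. This produces a factor at most $r^{-m-d_*}$ and the symbol
$$u_{j_1}\cdots u_{j_m}\,\widehat K(u)\,e^{s^2|u/\mathbf r|^2/2},\qquad s\in\{0,s_{0,i}\}.$$
The symbol is supported in $[-1,1]^d$. Since $s\lesssim\varepsilon$, its derivatives of order at most $d+1$ are bounded by $C^{m+1}e^{C\kappa^2}$. Integration by parts gives (16). The bound on $\mathbb E|F_{\mathbf l}|$ follows from (7), (16) and Lemma 2 with $q=1$.

*Step 2: decomposition of the error.* Let $\zeta\sim\mathcal N(0,s^2)$. The Hermite polynomials satisfy
$$\mathrm{He}_q(y+\zeta;s^2)=\sum_{j=0}^q\binom qjy^{q-j}\,\mathrm{He}_j(\zeta;s^2).$$
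For $j\ge1$, the variable $\mathrm{He}_j(\zeta;s^2)$ is centred and has variance $j!\,s^{2j}$. Therefore
$$\widehat F_{\mathbf l}=\frac1{m!}\sum_{\mathbf j}\ \sum_{S\subset\{1,\dots,m\}}\frac1n\sum_iU_i^{\mathbf j,S},$$
where
$$U_i^{\mathbf j,S}=\partial_{\mathbf j}\widetilde K_i\big(P_0Y(i)-x\big)\;\mathcal H_S(i)\prod_{a\notin S}D_{l_a}X^{j_a}(i).$$
Here $\mathcal H_S(i)$ is the product over all pairs $(l,j)$ of $\mathrm{He}_q(\tau D_l\xi^j(i);s_{l,i}^2)$, with $q$ the number of $a\in S$ such that $(l_a,j_a)=(l,j)$.

By Lemma 1, $\mathcal H_S(i)$ is independent of $(X,P_0\xi)$, and
$$\mathbb E\,\mathcal H_S(i)^2\le|S|!\prod_{a\in S}(C\varepsilon^22^{l_a}).$$
Combine this with (16), the inequality $\omega^2\le\omega$, and Lemma 2 with $q=2$. Since $|S|!\,(m-|S|)!\le m!$, we obtain
$$\mathbb E(U_i^{\mathbf j,S})^2\le C^{m+1}e^{C\kappa^2}\,m!\,\kappa^{2m}\,r^{-d_*}\prod_{a\in S}2^{l_a}\prod_{a\notin S}2^{-2Hl_a}. \tag{17}$$

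*Step 3: orthogonality.* Suppose that $S\ne\emptyset$, and let $l_S=\max_{a\in S}l_a$. Take $i,i'$ in different blocks of level $l_S-1$. The part of $\mathcal H_S(i)$ belonging to level $l_S$ is centred. By Lemma 1, it is independent of all the other factors in $U_i^{\mathbf j,S}U_{i'}^{\mathbf j,S}$. This product therefore has mean zero, and
$$\mathbb E\Big(\frac1n\sum_iU_i^{\mathbf j,S}\Big)^2\le\frac{p\,2^{1-l_S}}n\max_i\mathbb E(U_i^{\mathbf j,S})^2. \tag{18}$$

If $S=\emptyset$, then $\mathbb E[U_i^{\mathbf j,\emptyset}\mid X]$ is the corresponding summand of (7). After this conditional mean is subtracted, terms in different blocks of level $0$ are orthogonal. Hence (18) holds for the centred sum, with $l_\emptyset=0$.

We have $p/(nr^{d_*})\lesssim1/N$, and $\sum_{a\in S}l_a-l_S\le|\mathbf l|-\max\mathbf l$ for every $S$. Summing the $L^2$ norms over the $(2d)^m$ pairs $(\mathbf j,S)$ gives the bound on $\widehat F_{\mathbf l}-F_{\mathbf l}$.

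*Step 4: words of length at most one.* The centred terms with $S=\emptyset$ have total norm at most $Ce^{C\kappa^2}N^{-1/2}$, because $\sum_l2^{-Hl}<\infty$. The remaining terms add up to
$$\frac\tau n\sum_i\nabla\widetilde K_i\big(P_0Y(i)-x\big)\cdot(\xi-P_0\xi)(i).$$
The vector $\xi-P_0\xi$ is independent of $P_0Y$, and its covariance is at most the identity. By (16) and Lemma 2, this sum has second moment at most
$$Ce^{C\kappa^2}\frac{\tau^2}{nr^{2+d_*}}=Ce^{C\kappa^2}\frac{\kappa^2}N .$$
The factor $\kappa^2$ is absorbed in the exponential. ∎

### B.2. A summation lemma

For $m\ge2$, let
$$\mathsf S_m=\sum_{\mathbf l\in\{1,\dots,J\}^m}\min\big\{2^{-H|\mathbf l|},\ N^{-1/2}2^{(|\mathbf l|-\max\mathbf l)/2}\big\}.$$

**Lemma 3.** For all $N>0$ and $0\le\theta'<\theta$,
$$\mathsf S_m\le(Cm)^mN^{-\theta_m},\qquad\mathsf S_m\le C^mN^{-1/2}(\tau/\varepsilon)^{m-1},\qquad\mathsf S_m\le C_{\theta'}^mN^{-\theta'}.$$

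*Proof.* Fix the position of a largest letter, for which there are $m$ choices, and call its value $l$. Write the other letters as $l-g_a$ with $g_a\ge0$, and put $g=\sum g_a$. The two quantities in the minimum become
$$V_1=2^{-H(ml-g)},\qquad V_2=N^{-1/2}2^{((m-1)l-g)/2}.$$
The definition of $\theta_m$ gives $Hm(1-2\theta_m)=(m-1)\theta_m$. Hence
$$V_1^{1-2\theta_m}V_2^{2\theta_m}=N^{-\theta_m}2^{-g\theta_m/m},$$
which does not depend on $l$. This is the common value of $V_1$ and $V_2$ at the real $l$ where they cross. Their minimum decays geometrically on both sides of that point, with ratios $2^{-Hm}$ and $2^{-(m-1)/2}$. So
$$\sum_{l\in\mathbb Z}V_1\wedge V_2\le CN^{-\theta_m}2^{-g\theta_m/m}.$$
Summing over the $g_a$ gives a factor $(1-2^{-\theta_m/m})^{-(m-1)}\le(Cm)^{m-1}$. This proves the first bound.

For the second bound, keep only $V_2$:
$$\sum_{\mathbf l}2^{(|\mathbf l|-\max\mathbf l)/2}\le m\sum_{l\le J}\Big(\sum_{l'\le l}2^{l'/2}\Big)^{m-1}\le C^m2^{J(m-1)/2}.$$
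Then use $2^J\lesssim\tau^2/\varepsilon^2$.

For the third bound, note that
$$V_1\wedge V_2\le V_1^{1-2\theta'}V_2^{2\theta'}\le N^{-\theta'}2^{-(H-(2H+1)\theta')|\mathbf l|}.$$
Since $H>(2H+1)\theta'$, the sum over each letter converges. ∎

### B.3. Proof of Theorem 1

By (8), (9), (10) and Proposition 1,
$$\mathbb E|\widehat\mu_r(x)-\mu_r^\circ(x)|\le Ce^{C\kappa^2}N^{-1/2}+\sum_{m\ge2}\Gamma_m\mathsf S_m. \tag{19}$$
The identities $\sigma^2=\varepsilon^{2+1/H}$ and $m+\theta_m/H=m\theta_m/\theta$ give
$$\kappa^mN^{-\theta_m}=\frac1{r^m}\Big(\frac{\sigma^{2m}}{Tr^{d_*}}\Big)^{\theta_m},\qquad\kappa^mN^{-1/2}\Big(\frac\tau\varepsilon\Big)^{m-1}=\frac1{r^m}\Big(\frac{\tau^{2m}}{nr^{d_*}}\Big)^{1/2}. \tag{20}$$

Suppose that $\kappa\le1$. The first two bounds of Lemma 3 yield $\Gamma_m\mathsf S_m\lesssim(C\sqrt m)^m\mathcal E_m(r)$. The third, with $\theta'=0$, yields
$$\sum_{m\ge M}\Gamma_m\mathsf S_m\lesssim\kappa^M\sum_m\frac{C^m}{\sqrt{m!}}\lesssim\kappa^M.$$
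This proves (a).

For (b), insert the third bound of Lemma 3 in (19). Conclude with $\sum_mt^m/\sqrt{m!}\le\sqrt2\,e^{t^2}$, which follows from the Cauchy–Schwarz inequality. ∎

## Appendix C. Proof of Theorem 2 and its corollaries

In this appendix, constants may depend on $\gamma$. Propositions 2 and 3 are proved independently in Appendix D.

### C.1. Proof of Theorem 2(i)

*Step 1: the dominant order is bounded.* Write $T=\varepsilon^{-z}$ with $0<z\le A-\gamma$. Taking $T_0$ large makes $\varepsilon$ small. By (13), $r_m=\varepsilon^{\nu_m(z)}$, where
$$\nu_m(z)=\frac{z+m/\theta}{B_m}=1-\frac{A-z-\alpha/(mH)}{B_m}. \tag{21}$$
Moreover,
$$\frac{\tau^{2m}}n=\frac{\tau^{2m-2}\sigma^2}T\ge\varepsilon^{(1-\gamma)(2m-2)+1/\theta+A}.$$
It follows that, for some $m_0$ and all $z\le A$,
$$\bar r_m\ge\varepsilon^{1-\gamma/2}\qquad(m\ge m_0). \tag{22}$$

Choose a fixed $m\ge m_0$ with $\alpha/(mH)\le\gamma/2$. Then (21) and (22) show that $r_*\ge\varepsilon^{1-c}$ for some $c>0$. On the other hand, $B_m\ge2m$ gives $r_m\le\varepsilon^{1-A/(2m)}$. The supremum defining $r_*$ is therefore attained at some $m\le A/(2c)$. In particular, $r_*\le T^{-c'}$ for some $c'>0$.

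*Step 2: upper bound.* Take $r$ as in the theorem. Then $\kappa\le\varepsilon^c$, and $\mathcal E_m(r)\le r^\alpha$ for all $m$. Apply Theorem 1(a) with a fixed $M\ge2\vee(\alpha/c)$:
$$\mathbb E|\widehat\mu_r(x)-\mu_r^\circ(x)|\lesssim N^{-1/2}+r^\alpha .$$
On $\Sigma$ we have $N^{-1/2}\le(Tr^{d_*})^{-1/2}\le r^\alpha$. On $\Sigma_{\rm CL}$, the condition $dH<1$ gives $\Delta\le\varepsilon^{1/H}\le r^{d_*}$, so $nr^{d_*}\ge N\ge T$. In both cases (11) completes the upper bound.

*Step 3: the lower bound $r_*^\alpha$.* Let $m$ attain the supremum. In Proposition 2, take
$$r=r_*,\qquad\eta=r^{1+\alpha/m},\qquad\ell=\eta^{1/H}\vee\Delta,\qquad\delta=r^\alpha=(\eta/r)^m .$$
For large $T_0$, both $\eta/r=r^{\alpha/m}$ and $\Delta^H/r\le\varepsilon^c$ are small, so the side conditions hold. The left side of (14) is at most
$$\frac{Tr^{d_*}\eta^{2m}\ell^{m-1}}{\sigma^{2m}}=\max\Big\{\Big(\frac r{r_m}\Big)^{B_m},\ \Big(\frac r{\bar r_m}\Big)^{2\alpha+2m+d_*}\Big\}\le1 .$$
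Hence $\mathcal R_n(\mathcal C)\gtrsim r_*^\alpha$.

*Step 4: the lower bound $\psi_n$.* Use Proposition 2 with $m=1$, bounding the last factor of (14) by one.

- For $\Sigma$, take $\ell=1$, $r=T^{-1/(2\alpha+d_*)}$, $\eta=r/2$ and $\delta=r^\alpha/2$.
- For $\Sigma_{\rm CL}$, take $r=1$, let $\eta=\ell^H$ be a small constant, and take $\delta=\eta\sqrt{\ell/T}$. Here $\ell\ge\Delta$ because $\Delta^H\le\varepsilon$ is small. ∎

### C.2. Proof of Theorem 2(ii) and (iii)

Both lower bounds are given by Proposition 3. For the upper bounds, (13) and $A\ge2\alpha+d_*$ give
$$N=\varepsilon^{-\alpha/\theta}\,(T\varepsilon^A)\,\kappa^{-d_*},\qquad Tr^{d_*}\ge\varepsilon^{-2\alpha}\,(T\varepsilon^A)\,\kappa^{-d_*}. \tag{23}$$

*Case (ii).* We have $T\varepsilon^A\ge T^{\gamma'}$ with $\gamma'=\gamma/(A+\gamma)$, and $1/\varepsilon\le T^{1/A}$. For $\kappa\ge1$, it follows that
$$N^{-\theta'}\le\varepsilon^\alpha\,\kappa^{d_*}\,T^{\alpha(1-\theta'/\theta)/A-\gamma'\theta'}\le\varepsilon^\alpha\,\kappa^{d_*}\,T^{-\gamma'\theta/2},$$
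provided $\theta'$ is fixed close enough to $\theta$. Take $\kappa=\sqrt{c\log T}$, with $c$ so small that $e^{C_{\theta'}\kappa^2}\le T^{\gamma'\theta/4}$. For large $T$ we have $\kappa\ge1$ and $N\ge1$. Theorem 1(b), (11) and (23) bound the risk by
$$C(\varepsilon/\kappa)^\alpha+C\varepsilon^\alpha\kappa^{d_*}T^{-\gamma'\theta/4}\lesssim(\varepsilon/\sqrt{\log T})^\alpha .$$
This argument does not use $\tau\ge\varepsilon^{1-\gamma}$.

*Case (iii).* Let $M=2+\lceil\alpha\log_2(1/\varepsilon)\rceil$, so that $M\lesssim\log T$. Take $\kappa=c/\sqrt M$ with $c\le1/2$ small, and $r=\varepsilon/\kappa$. If $r>1$, the zero estimator has risk at most $Lr^\alpha$.

Otherwise (23) gives $N\ge\varepsilon^{-\alpha/\theta}$ and $Tr^{d_*}\ge\varepsilon^{-2\alpha}$. By (20), $\mathcal E_m(r)\le\kappa^m\varepsilon^\alpha$. For small $c$, the sum in Theorem 1(a) is thus at most $\varepsilon^\alpha\sum_m2^{-m}$, and also $\kappa^M\le\varepsilon^\alpha$. By (11), the risk is at most $Cr^\alpha\lesssim(\varepsilon\sqrt{\log T})^\alpha$. ∎

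### C.3. Proofs of the corollaries and of Remark 2

*Corollary 1.* By (21), $\nu_j(z)\ge\nu$ if and only if $z\ge\Phi_j(\nu)$, where
$$\Phi_j(\nu)=\nu B_j-\frac j\theta=\nu A-\frac{\nu\alpha}{jH}-\frac{(1-\nu)j}\theta .$$
A direct computation shows that $\Phi_{j+1}(\nu)\ge\Phi_j(\nu)$ exactly when
$$\nu\ge\bar\nu_j:=\frac{(2H+1)j(j+1)}{\alpha+(2H+1)j(j+1)},$$
and that $\Phi_j(\bar\nu_j)=\Phi_{j+1}(\bar\nu_j)=z_j$.

The $\bar\nu_j$ increase strictly to $1$. Hence, for $m\ge3$, we have $\Phi_m=\max_j\Phi_j$ on $[\bar\nu_{m-1},\bar\nu_m]$. The strictly increasing function $\Phi_m$ maps this interval onto $[z_{m-1},z_m]$. For $z$ in the latter interval, it follows that
$$r_m=\max_jr_j,\qquad\varepsilon\le r_m\le\varepsilon^{\bar\nu_{m-1}}.$$
For large $m$, (22) gives $\bar r_m\ge r_m$, so $r_*=r_m$. Also $z\ge2\alpha+d_*$ for large $m$, because $\alpha>1$, and so $\psi_n\le\varepsilon^\alpha\le r_m^\alpha$. Apply Theorem 2(i), with $\gamma$ replaced by $\min\{\gamma,A-z_m,1/A\}$. Finally, $B_m$ is strictly increasing by (13). ∎

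*Remark 2.* Only the omitted terms $F_{\mathbf l}$ were bounded in $L^1$ rather than $L^2$. Each is an average of translates of one functional of the path on a block of duration at most one. By (17) with $S=\emptyset$ and Jensen's inequality, this functional has second moment at most $\Gamma_m^22^{-2H|\mathbf l|}r^{-d_*}$, after enlarging the constant in $\Gamma_m$. The strengthened assumption gives
$$\operatorname{Var}F_{\mathbf l}\lesssim\frac{\Gamma_m^2\,2^{-2H|\mathbf l|}}{Tr^{d_*}}.$$
Every bandwidth used above for $\Sigma$ satisfies $Tr^{d_*}\ge1$, so (19) holds in $L^2$ up to a constant. The lower bounds remain valid, because the processes of Appendix D have a bounded range of dependence. ∎

*Corollary 2.* By the Markov property and the $L^2$ contraction, the assumption of Remark 2 holds with $\Lambda(t)=Ce^{-ct}$. For $H=1/2$ we have $\varepsilon=(\tau^2\Delta)^{1/4}$ and $A=4\alpha+d_*-2$. The upper bound of case (ii) applies. ∎

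## Appendix D. Proof of the lower bounds

We take $x=0$. Let $\varphi_1$ and $\varphi_d$ be the standard Gaussian densities on $\mathbb R$ and $\mathbb R^d$. We use the two-point bound [Tsy09, Theorem 2.2]. If two laws in $\mathcal C$, with densities $\mu$ and $\mu'$, give observation laws at Kullback–Leibler divergence at most $1$, then $\mathcal R_n(\mathcal C)\gtrsim|\mu(0)-\mu'(0)|$.

### D.1. A family of stationary processes

Fix $\ell\in[\Delta,1]$ and $0<\eta\le\ell^H$.

**Random times.** Let $\Pi$ consist of those points of a unit-rate Poisson process on $\mathbb R$ that have no other point within distance $4$. Put
$$\Pi_\ell=\{s+2j\ell:\ s\in\Pi,\ j\in\mathbb Z,\ (2|j|+1)\ell\le1\}.$$
This point process is stationary, with intensity $\pi_\ell/\ell$ where $\pi_\ell\asymp1$. The windows $(s-\ell,s+\ell)$, $s\in\Pi_\ell$, are disjoint.

**Background.** Let $\rho_0\ge0$ be a smooth correlation function supported in $[-1,1]$. Let $G$ be independent of the Poisson process, with $d$ independent stationary standard Gaussian coordinates of correlation function $\rho$.

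- For $\Sigma_{\rm CL}$, take $\rho(t)=e^{-|t|^{2H}}\rho_0(t)$ and $Z=G$. Here $H<1$, so $\rho$ is positive definite and $1-\rho(t)\asymp|t|^{2H}\wedge1$.
- For $\Sigma$, take $\rho=\rho_0$ and $Z_t=G\big(t-\sum_{s\in\Pi}\chi_0(t-s)\big)$. Here $\chi_0\in C_c^\infty(-2,2)$ satisfies $\chi_0(u)=u$ on $[-1,1]$. The process $Z$ is then smooth, and constant on every window.

In both cases, $Z_t\sim\mathcal N(0,I)$ given $\Pi$.

**Excursions.** Let $f:\mathbb R^d\times\mathbb R\to[-\frac12,\frac12]$ satisfy $\int f(y,v)\varphi_1(v)\,dv=0$ for all $y$. Given $(G,\Pi)$, draw independent heights $\zeta_s$, $s\in\Pi_\ell$, with densities $(1+f(Z_s,\cdot))\varphi_1$. Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Set
$$X_t=Z_t+\eta\sum_{s\in\Pi_\ell}\zeta_s\,\chi\Big(\frac{t-s}\ell\Big)e_1, \tag{24}$$
where $e_1$ is the first basis vector. This process is stationary. Denote its density by $\mu_f$, and the law of $(Y_1,\dots,Y_n)$ by $\mathbb P_f$.

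**Lemma 4.** For every such $f$, the following hold.

(a) The process (24) satisfies Assumption 1, and Assumption 3 or 3′ respectively, with a constant depending only on $d$ and $H$. The derivatives of $\mu_0$ of each order are bounded uniformly in $\ell$ and $\eta$.

(b) Put $\rho_u=1$ for $\Sigma$, and $\rho_u=\rho(\ell u)$ for $\Sigma_{\rm CL}$. Let $Z',Z''$ be jointly Gaussian standard vectors with cross-covariance $\rho_uI$, and let $\zeta\sim\mathcal N(0,1)$ be independent of them. Let $q_u$ be the density of the signed measure
$$Q\mapsto\mathbb E\big[f(Z',\zeta)\,\mathbf 1_Q(Z''+\eta\chi(u)\zeta e_1)\big].$$
Then
$$\mu_f-\mu_0=\pi_\ell\int_{-1}^1q_u\,du. \tag{25}$$

(c) Let $\lambda^2=3\eta^2\ell/\sigma^2$, and let $\zeta'$ be a further independent standard normal variable. Then
$$\operatorname{KL}(\mathbb P_f,\mathbb P_0)\lesssim\frac T\ell\;\mathbb E\Big[\mathbb E\big[f(Z',\zeta)\mid Z',\lambda\zeta+\zeta'\big]^2\Big]. \tag{26}$$

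*Proof.* (a) The values of $X$ and its derivatives at three given times involve at most three heights. Their joint law is therefore at most $(3/2)^3$ times their law under $f=0$. So it suffices to check Assumption 1 for $f=0$.

In that case, given $\Pi$, the process is centred Gaussian and $I\le\operatorname{Cov}X_0\le2I$. This already gives the claim about $\mu_0$. For $|t-s|\le2$, the increment $V=X_t^{(k)}-X_s^{(k)}$ has conditional $L^2$ norm at most $C|t-s|^{H-k}$. For the background this follows from the choice of $\rho$. For the excursions it follows from
$$\eta\,\ell^{-k}\big(1\wedge|t-s|/\ell\big)\le|t-s|^{H-k}.$$
Write $V=MX_0+V'$, with $V'$ Gaussian and independent of $X_0$. Both $\|M\|$ and $\|V'\|_{L^2}$ are at most $\|V\|_{L^2}$. Since $|y|^qe^{-|y|^2/4}\le(C\sqrt q)^q$, we get
$$\mathbb E[|V|^q\mathbf 1_{X_0\in Q}\mid\Pi]\le C|Q|\big(C\sqrt q\,|t-s|^{H-k}\big)^q$$
for every Borel set $Q$. This proves Assumption 1.

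The construction is local, and $G$ has a bounded range of dependence. Hence $(X_t)_{t\le0}$ and $(X_t)_{t\ge t_0}$ are independent for a constant $t_0$, which gives Assumption 3. For $\Sigma_{\rm CL}$ and $f=0$, the pair $(X_0,X_t)$ equals $(G_0,G_t)$ plus an independent vector. Its density is thus at most $C(1-\rho(t)^2)^{-d/2}\lesssim(t\wedge1)^{-dH}$. By domination, the same bound holds for every $f$. Assumption 3′ follows with $\Lambda(t)=Ct^{-dH}\mathbf 1_{t\le t_0}$, which is integrable because $dH<1$.

(b) The law of $X_0$ given $\Pi$ depends on $f$ only if $0$ lies in a window, with centre $s=-\ell u$ say. In that case the change in its density is $q_u$. Integrating against the intensity of $\Pi_\ell$ gives (25).

(c) Reveal $(G,\Pi)$ to the observer. This can only increase the divergence, and the law of $(G,\Pi)$ does not depend on $f$. Given $(G,\Pi)$, observations in different windows are independent, and the law of those outside all windows does not depend on $f$.

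In the window centred at $s$, a sufficient statistic has the form $\lambda_s\zeta_s+\zeta'$, where
$$\lambda_s^2=\frac{\eta^2}{\tau^2}\sum_i\chi\Big(\frac{i\Delta-s}\ell\Big)^2\le\frac{\eta^2}{\tau^2}\Big(\frac{2\ell}\Delta+1\Big)\le\lambda^2 .$$
Its likelihood ratio is $1+\mathbb E_0[f(Z_s,\zeta_s)\mid Z_s,\lambda_s\zeta_s+\zeta']$. Bound the divergence of each window by its $\chi^2$ divergence.

If $F=\sum_ja_j\mathrm{He}_j(\cdot\,;1)/\sqrt{j!}$, Mehler's formula gives
$$\mathbb E\big[\mathbb E[F(\zeta)\mid\lambda\zeta+\zeta']^2\big]=\sum_j\Big(\frac{\lambda^2}{1+\lambda^2}\Big)^ja_j^2. \tag{27}$$
This is increasing in $\lambda$, so we may replace $\lambda_s$ by $\lambda$. The expected number of windows meeting $[0,T]$ is at most $CT/\ell$, and $Z_s$ is standard Gaussian given $\Pi$. This proves (26). ∎

By part (a), we can fix $L_0(d,\boldsymbol\alpha,H)$ with the following property. For $L\ge L_0$, the process (24) belongs to $\mathcal C$ whenever $\mu_f-\mu_0$ satisfies the bounds of Assumption 2 with constant $1$.

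### D.2. Proof of Proposition 2

Constants in this proof may depend on $m$. Let $g\in C_c^\infty(-1,1)$ be a probability density. Let $w\in C_c^\infty((-3,3)^d)$ equal $y_1^m/m!$ on $[-2,2]^d$. Take
$$f(y,v)=a\,\frac{w(y/\mathbf r)}{\varphi_d(y)}\,\frac{g^{(m)}(v)}{\varphi_1(v)},\qquad a=a_0\,\delta\Big(\frac r\eta\Big)^m\le a_0,$$
where $a_0$ is a small constant. Then $|f|\le1/2$. Moreover, $f(y,\cdot)$ is orthogonal in $L^2(\varphi_1)$ to all polynomials of degree less than $m$.

*The change in the density.* With $\mathcal N$ a standard Gaussian vector, let
$$w_u(y)=\rho_u^{-d}\;\mathbb E\,w\Big(\rho_u^{-1}\big(y-\sqrt{1-\rho_u^2}\;\mathcal N/\mathbf r\big)\Big).$$
For $\Sigma$ we have $w_u=w$. For $\Sigma_{\rm CL}$ we have $\sqrt{1-\rho_u^2}\lesssim\ell^H\le c_mr$. If $c_m$ is small, then in both cases $\rho_u\ge1/2$, and the derivatives of $w_u$ of each order are uniformly bounded. Furthermore, for $|y|\le1/2$ the argument of $w$ lies in $[-2,2]^d$ with probability close to one. Hence
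$$\partial_1^mw_u(y)\ge\tfrac12\qquad(|y|\le\tfrac12).$$

Integrating first over $Z'$, and then by parts $m$ times in $v$, we find
$$q_u(y)=a\int g^{(m)}(v)\,w_u\Big(\frac y{\mathbf r}-\frac\eta r\chi(u)v\,e_1\Big)dv=a_0\,\delta\,\chi(u)^m\int g(v)\,\partial_1^mw_u\Big(\frac y{\mathbf r}-\frac\eta r\chi(u)v\,e_1\Big)dv .$$
Since $\eta\le r/2$, formula (25) gives $\mu_f(0)-\mu_0(0)\gtrsim a_0\delta$.

It also gives $\mu_f(y)-\mu_0(y)=a_0\,\delta\,\Psi(y/\mathbf r)$, where $\Psi$ has uniformly bounded derivatives of each order. Now $\delta\le r^\alpha=(r^{\alpha/\alpha_j})^{\alpha_j}$ for every $j$. So the difference satisfies Assumption 2 with constant $Ca_0\le1$, and both processes belong to $\mathcal C$.

*The divergence.* The Hermite coefficients of $f(y,\cdot)$ of order less than $m$ vanish, and $\mathbb Ef(Z',\zeta)^2\lesssim a^2r^{d_*}$. By (26), (27) and (14),
$$\operatorname{KL}(\mathbb P_f,\mathbb P_0)\lesssim\frac T\ell\,a^2r^{d_*}\Big(1\wedge\frac{\eta^2\ell}{\sigma^2}\Big)^m\le a_0^2 .$$
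For small $a_0$ the divergence is at most one, and the two-point bound applies. ∎

### D.3. Proof of Proposition 3

Take $\ell=\varepsilon^{1/H}$ and $\eta=\varepsilon$, which is allowed by (5). Put $\kappa=\sqrt{C_1\log T}$ with $C_1=8+4/(AH)$, and $r=\varepsilon/\kappa$. Define
$$f(y,v)=a\Big[\cos\Big(\frac{y_1+\varepsilon v}r\Big)-e^{-\kappa^2/2}\cos\Big(\frac{y_1}r\Big)\Big].$$
This function has $\varphi_1$-mean zero in $v$.

*The change in the density.* Let $p_u$ be the density of $Z''+\varepsilon\chi(u)\zeta e_1$. It is centred Gaussian, with covariance between $I$ and $2I$. Given that this vector equals $y$, the variables $Z_1'+\varepsilon\zeta$ and $Z_1'$ are Gaussian. Write their conditional means as $b_uy_1$ and $b_u'y_1$, and their conditional variances as $V_u$ and $V_u'$. Then $|b_u|,|b_u'|\le\sqrt2$, and
$$q_u(y)=a\,p_u(y)\Big[e^{-V_u/(2r^2)}\cos\frac{b_uy_1}r-e^{-\kappa^2/2}e^{-V'_u/(2r^2)}\cos\frac{b_u'y_1}r\Big]. \tag{28}$$

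Let $\mathcal I=\int_{-1}^1e^{-V_u/(2r^2)}du$. For $|u|\le1/2$ we have $\chi(u)=1$, so $V_u\le\mathbb E(Z_1'-Z_1'')^2=2(1-\rho_u)$.

- For $\Sigma$, this gives $\mathcal I\ge1$.
- For $\Sigma_{\rm CL}$, it gives $V_u/r^2\lesssim\kappa^2|u|^{2H}$, and hence $\mathcal I\gtrsim\kappa^{-1/H}$.

In both cases, $e^{-\kappa^2/2}/\mathcal I\to0$ uniformly as $T\to\infty$.

Choose $a=a_0r^\alpha/\mathcal I$ with $a_0$ small. For $\Sigma$ we have $a\le a_0$. For $\Sigma_{\rm CL}$ we have $a\lesssim T^{-\gamma\alpha}\kappa^{1/H}\to0$. Thus $|f|\le2a\le1/2$ for large $T$.

By (25) and (28), $\mu_f(0)-\mu_0(0)\gtrsim a_0r^\alpha$. For each fixed $i$, they also give
$$\|\partial_1^i(\mu_f-\mu_0)\|_\infty\lesssim a_0r^{\alpha-i},\qquad\|\partial_j^i(\mu_f-\mu_0)\|_\infty\lesssim a_0r^\alpha\quad(j\ge2).$$
Interpolating between consecutive values of $i$ gives Assumption 2 for the difference, with constant $Ca_0\le1$. Both processes therefore belong to $\mathcal C$.

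*The divergence.* Here $\lambda^2=3$, so $\zeta$ has conditional variance $1/4$ given $\lambda\zeta+\zeta'$. The conditional expectation in (26) is thus bounded by $2ae^{-\kappa^2/8}$. Since $1/\ell\le T^{1/(AH)}$,
$$\operatorname{KL}(\mathbb P_f,\mathbb P_0)\lesssim T^{1+1/(AH)}e^{-\kappa^2/4}=T^{-1}.$$
For large $T$, the two-point bound gives $\mathcal R_n(\mathcal C)\gtrsim r^\alpha\asymp(\varepsilon/\sqrt{\log T})^\alpha$. ∎
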